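\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\Bs}{\mathcal B^s_p(B)}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}

\title{Spatial Adaptation of Bayesian Relevance Vector Machines:\\ The Exact Contraction Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression functions with jumps or narrow peaks cannot be estimated at the optimal rate with Gaussian process priors. \citet{FG} put global-local priors on the relevance vector machine, but treated only exact kernel expansions with well-conditioned kernel matrices. We study their hierarchy with a Gaussian kernel, one learned bandwidth, a random design in $[0,1]^d$, and a regression function in a Besov class $B^s_{p,\infty}$, $p\le2$. Up to logarithms, the posterior contracts at exactly the rate $n^{-s_*/(2s_*+d)}$, where
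\[
s_*=\min\Big\{s,\ \frac{3d+2}{2d+2}\Big(s-\frac dp+\frac d2\Big)\Big\}.
\]
For every $p<2$ this is polynomially faster than any Gaussian process prior. It is the minimax rate if and only if $s\ge(3d+2)(1/p-1/2)$. Below this threshold the lower bound holds at individual functions, such as a jump or a cusp, and the posterior is polynomially slower than best subset selection from the same kernels.
\end{abstract}

\section{Introduction}

Regression functions met in practice are seldom equally smooth everywhere. Spectra have narrow peaks, and physical signals have jumps and cusps. The usual models for such functions are the Besov classes with smoothness $s$ and integrability $p<2$. With $d$ covariates, the minimax rate over these classes is $n^{-s/(2s+d)}$. Linear estimators attain only $n^{-s'/(2s'+d)}$, where $s'=s-d/p+d/2<s$ \citep{DJ}, and Gaussian process priors have the same limitation \citep{AW}.

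The relevance vector machine (RVM) of \citet{Tip} places a kernel at each design point and gives each coefficient its own prior variance. \citet{CGM} developed a hierarchical Bayesian version. \citet{FG} introduced global-local priors for it and studied posterior contraction when the truth is an exact sparse kernel expansion and all eigenvalues of the kernel matrix have the same order. They asked what happens when the expansion is only an approximation. They also suggested that the data-dependent RVM prior should predict more flexibly than the usual Gaussian process priors. Whether the local variances bring any gain in rate is not obvious, since all the kernels have the same width. Narrow kernels make the smooth part of a function expensive, and wide kernels appear unable to reproduce a narrow peak.

The closest earlier results do not decide this. For H\"older functions, near-minimax rates are known for Gaussian kernel mixtures with a common random bandwidth \citep{dJZ} and for rescaled Gaussian processes \citep{VZ,Tang}. On those classes linear methods are already optimal. Bayesian results for $p<2$ typically use multiscale dictionaries, for example wavelets with Laplace or heavy-tailed coefficients \citep{AW,AC}. Likewise, \citet{HR} obtain optimal nonlinear approximation by Gaussians by letting the widths vary.

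This paper finds the exact exponent for the RVM with one shared bandwidth. The RVM multiplies the smoothness $s'$ available to linear methods by
\[
\kappa=\frac{3d+2}{2d+2},
\]
until it reaches the minimax value $s$. For functions of bounded variation on $[0,1]$, the rate is $n^{-5/18}$ up to logarithms. This lies between the linear rate $n^{-1/4}$ and the minimax rate $n^{-1/3}$, and it is also the rate at a single step function.

The value of $\kappa$ has an informal explanation. Suppose that the data can support events of prior probability $e^{-N}$. Covering the domain forces a bandwidth $h$ of at least $N^{-1/d}$. A peak of width $h/W$ can still be formed by cancellation among $W^{2d}$ kernels with coefficients of size $e^{W^2}$. This cancellation has prior probability about $\exp(-W^{2d+2})$. Hence $W=N^{1/(2d+2)}$, and the finest visible scale is $h/W=N^{-\kappa/d}$. That cancelling Gaussians of one width can reach high frequencies is known in approximation theory \citep{Mha,Erd}. Our work is to achieve this with centres at the data, and to prove that no cheaper cancellation exists. The main tool for the second task is a lower bound for the eigenvalues of all principal submatrices of the kernel matrix, valid for all bandwidths at once.

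Section 2 gives the model and notation. Section 3 proves the upper bound and compares it with Gaussian process priors. Section 4 proves the matching lower bound and compares it with subset selection. Section 5 discusses the scope of the results.

\section{Hierarchical Regression Model with a Shared Bandwidth}

\subsection{Regression Model}

We observe $Y_i=f_0(x_i)+e_i$, $i=1,\dots,n$, where $x_i\in\X=[0,1]^d$ and the $e_i$ are i.i.d.\ $N(0,\sigma_0^2)$, independent of the design. The dimension $d$ and the unknown $\sigma_0>0$ are fixed. Write $Y$ for the response vector and $X$ for the design. The kernel is
\[
K(x,x'\mid\theta)=\exp(-|x-x'|^2/\theta)=G_h(x-x'),\qquad h=\sqrt\theta,
\]
and the fitted function is
\[
f=f_{\beta,h}=\sum_{j=1}^n\beta_jG_h(\cdot-x_j).
\]
We do not assume that $f_0$ has this form.

\subsection{Hierarchical Prior}

The working likelihood is $Y_i\sim N(f(x_i),\sigma^2)$, independently. The prior is that of \citet{FG}, together with a prior on $\theta$.

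\medskip\noindent\textbf{Model 1:}\\
(i) $\beta_j\mid\sigma^2,\lambda_j\sim N(0,\sigma^2\tau_n^2\lambda_j^2)$, independently;\\
(ii) $\sigma^2\sim IG(a/2,b/2)$, with $a,b>0$ fixed;\\
(iii) $\lambda_1,\dots,\lambda_n$ are i.i.d.\ with density $\pi$;\\
(iv) $\theta$ has density $\pi_\theta$ on $(0,1]$ and is independent of the other parameters.

\medskip\noindent
We call $S(\beta,\sigma)=\{j:|\beta_j|>\sigma n^{-2}\}$ the set of relevance vectors. The remaining terms contribute at most $\sigma/n$ to $f$.

\subsection{Notations and Standard Inequalities}

For vectors, $|\cdot|$ and $|\cdot|_1$ are the $\ell_2$ and $\ell_1$ norms. For functions, $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$, while $\|\cdot\|_\X$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the norms of $L^2(\X)$, $L^2(\R^d)$ and $L^\infty(\R^d)$. Inside a vector expression, a function stands for its vector of values at the design. The prior is $\Pi$, and $E_0$ is expectation over $(X,Y)$ under the truth. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$, and ``with high probability'' means with probability tending to one.

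We use a tensor product Meyer wavelet basis whose generators (the scaling function and the mother wavelets) have compactly supported Fourier transforms of Gevrey order $3/2$ \citep{DH}. The transforms of the mother wavelets vanish on $\{|\xi|\le2\}$. Multiplication by $e^{|\xi|^2/4}$ preserves this Gevrey class, so each generator $\psi$ satisfies
\begin{equation}\label{decay}
\psi=w*G_1,\qquad|\psi(x)|+|w(x)|\le C\exp(-c|x|^{2/3})
\end{equation}
for some function $w$. Put $\psi_{j,z}(x)=2^{jd/2}\psi(2^j(x-z))$ and call $z$ its centre. The basis functions of level $j$ have $z\in2^{-j}\mathbb Z^d$. For $0<p\le2$ let
\[
\eta=\frac1p-\frac12,\qquad s'=s-d\eta,\qquad s_*=\min\{s,\kappa s'\}.
\]
Then $s_*=s$ if and only if $s\ge(3d+2)\eta$. Let $\Bs$ be the set of $g$ with $\|g\|_2\le B$ and $\|g\|_\infty\le B$ whose wavelet coefficients at each level $j\ge0$ have $\ell_p$ norm at most $B2^{-js'}$. This is a ball of $B^s_{p,\infty}(\R^d)\cap L^\infty$.

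We need three classical facts about a polynomial $P$ of degree at most $m\ge1$ with $\sup_Q|P|=1$, where $Q$ is a cube of side $\ell$. With $C$ depending only on $d$,
\begin{align}
|\nabla P(y)|&\le Cm^2/\ell&&(y\in Q),\label{markov}\\
|\partial^\alpha P(y)|&\le C^m\alpha!\,\ell^{-|\alpha|}&&(\dist(y,Q)\le\ell),\label{cauchy}\\
\operatorname{vol}\{y\in Q:|P(y)|\le u^m\}&\le Cu\,\ell^d&&(u>0).\label{remez}
\end{align}
These are Markov's inequality, Bernstein's growth bound combined with Cauchy's estimate, and the Remez inequality of \citet{BG}.

Finally, $G_h(x)=E\cos(\sqrt2\,Z^Tx/h)$ for $Z\sim N(0,I_d)$. Its directional derivatives of order $m$ are therefore bounded by $(\sqrt2/h)^m\sqrt{m!}$. So its Taylor polynomial $T$ of degree $m-1$ about any point $y$ satisfies
\begin{equation}\label{taylor}
|G_h(x)-T(x)|\le\Big(\frac{3|x-y|}{h\sqrt m}\Big)^m .
\end{equation}

\section{Hierarchical Bayesian Model with Besov Regression Function}

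This section gives the contraction rate of Model 1. We first list the conditions.

\medskip\noindent\textbf{Regularity conditions:}\\
\textbf{(A1)} The $x_i$ are i.i.d.\ with a density on $\X$ bounded away from zero and infinity.\\
\textbf{(A2)} $f_0\in\Bs$, where $0<p\le2$, $s\ge d/p$ and $s>d/2$.\\
\textbf{(A3)} For some $A,\nu>0$, all $t\ge1$ and all $\theta\in(0,1]$,
\[
\pi(t)\ge ct^{-A},\qquad\int_t^\infty\pi\le Ct^{-\nu},\qquad n^{-A}\le\tau_n\le n^{-2-2/\nu},\qquad ce^{-A\theta^{-d/2}}\le\pi_\theta(\theta)\le C.
\]

\begin{remark}
The prior does not involve $s$, $p$, $B$ or $\sigma_0$. Condition (A3) allows the horseshoe \citep{CPS}, all beta prime and inverse gamma priors for $\lambda_j^2$, and the uniform prior for $\theta$. Similar conditions on shrinkage priors appear in \citet{SL}. Under (A2) we have $s'\ge d/2$ and $s_*>d/2$. Nothing is assumed about the eigenvalues of the kernel matrix.
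\end{remark}

Define
\[
R=R_n=n^{d/(2s_*+d)}\log^{5d+6}n,\qquad\epsilon_n=\sqrt{R/n}=n^{-s_*/(2s_*+d)}\log^{(5d+6)/2}n .
\]

\begin{theorem}\label{upper}
Under (A1)--(A3) there is a constant $M$ such that
\[
\sup_{f_0\in\Bs}E_0\,\Pi\big(\|f-f_0\|_n>M\epsilon_n\ \text{ or }\ \#S(\beta,\sigma)>R\ \big|\ Y,X\big)\to0 .
\]
\end{theorem}

The proof uses two approximation lemmas. The first builds a narrow wavelet from wide kernels centred at the data. Approximating one wavelet at a time follows \citet{HR}, and the passage to scattered centres is the norming set argument of \citet{JSW}. Let $\rho_n=\sup_{x\in\X}\min_j|x-x_j|$. Under (A1), $\rho_n\le C(\log n/n)^{1/d}$ with high probability.

\begin{lemma}\label{one}
There are constants $c_0,C_0$ such that the following holds for large $n$. Let $\psi$ be a generator, $0<\delta\le h$, $W=h/\delta$, $m=\lceil W^2\log^5n\rceil$ and $\dist(z,\X)\le\delta\log^2n$. If $h\sqrt m\le1$ and $\rho_n\le c_0hm^{-3/2}$, then some $\beta$ with at most $m^d$ nonzero entries satisfies
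\[
|\beta|_1\le C_0^m,\qquad\|f_{\beta,h}-\psi((\cdot-z)/\delta)\|_\infty\le n^{-3}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{one}:}
Let $\gamma\in(0,1/2)$ be a constant to be chosen, and put $\ell=\gamma h\sqrt m$. Let $Q\subset\X$ be a cube of side $\ell$ containing the point of $\X$ nearest to $z$. Truncate the convolution in (\ref{decay}) and take a Riemann sum. This shows that $\psi((\cdot-z)/\delta)$ is uniformly within $o(n^{-3})$ of a finite sum
\[
\sum_lw_lG_\delta(\cdot-y_l),\qquad\sum_l|w_l|\le C,\quad|y_l-z|\le\delta\log^2n .
\]
Fix one of the points $y=y_l$. It satisfies $\dist(y,Q)\le2h\log^2n\le\ell$.

Put $m_0=\lfloor\gamma^2m/d\rfloor$ and, with $\Delta$ the Laplacian,
\[
D=W^{-d}\sum_{k=0}^{m_0}\frac1{k!}\Big(-\frac{h^2-\delta^2}4\Delta\Big)^k .
\]
The Fourier transform of $DG_h$ is $\widehat G_\delta(\xi)P(V_\xi\le m_0)$, where $V_\xi$ is Poisson with mean $(h^2-\delta^2)|\xi|^2/4$. Markov's inequality applied to $(1+1/(2W^2))^{V_\xi}$ gives $P(V_\xi>m_0)\le e^{\delta^2|\xi|^2/8}e^{-m_0/(3W^2)}$. By Fourier inversion,
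\begin{equation}\label{narrow}
\|G_\delta-DG_h\|_\infty\le2^{d/2}e^{-m_0/(3W^2)}=o(n^{-3}).
\end{equation}

Let $P$ have degree less than $m$. By (\ref{cauchy}) and $(2k)!/k!\le(2k)^k$,
\[
|DP(y)|\le C^m\sup_Q|P|\sum_{k=0}^{m_0}\Big(\frac{dk}{2\gamma^2m}\Big)^k\le2C^m\sup_Q|P|,
\]
where $C$ does not depend on $\gamma$. If $c_0$ is small, each point of $Q$ is within $(1+\sqrt d)\rho_n$ of a design point in $Q$, and (\ref{markov}) gives $\sup_Q|P|\le2\max_{x_j\in Q}|P(x_j)|$. By the Hahn--Banach theorem there are weights $v_j$, supported on $\{j:x_j\in Q\}$, such that
\[
|v|_1\le4C^m,\qquad\sum_jv_jP(x_j)=DP(y)\quad\text{whenever }\deg P<m.
\]
Apply this to the Taylor polynomial of $u\mapsto G_h(x-u)$ about $y$. The operator $D$ is even and has order at most $2m_0<m$, so (\ref{taylor}) gives
\[
\|f_{v,h}-(DG_h)(\cdot-y)\|_\infty\le4\{3C(1+\sqrt d)\gamma\}^m\le4\cdot2^{-m},
\]
once $\gamma$ is small enough.

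Now sum over $l$ with weights $w_l$ and use (\ref{narrow}). We obtain a vector of $\ell_1$ norm $O(C^m)$ whose error is $o(n^{-3})$. Among the vectors supported on $\{j:x_j\in Q\}$ that act in the same way on polynomials of degree less than $m$, minimize the $\ell_1$ norm. This linear program has at most $m^d$ equality constraints, and so has a solution $\beta$ with at most $m^d$ nonzero entries. By (\ref{taylor}), passing to $\beta$ changes the function by $O(2^{-m})$. \qed

\medskip
The prior probability of a neighbourhood of $\beta$ is governed by
\[
\cost(\beta)=\sum_{j:\beta_j\ne0}\log\{n(1+|\beta_j|)\},
\]
as in the oracle inequalities of \citet{DT}. This functional is subadditive, and $|\beta|_1\le e^{\cost(\beta)}$. In the next lemma, the case $\omega=2d$ is needed only for Proposition \ref{subset}.

\begin{lemma}\label{approx}
Assume (A1) and (A2). Let $\omega=2d+2$, or let $\omega=2d$ and $s>d/p$. Put $t=\min\{s,(1+d/\omega)s'\}$. Let $J$ be the largest integer with $N:=2^{Jd}\le n^{d/(2t+d)}$, and put $h_*=2^{-J}$. With high probability, uniformly in $f_0$, there is a vector $\beta^*$ such that
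\[
n\|f_{\beta^*,h_*}-f_0\|_n^2\le CN\log^2n,\qquad\#\{j:\beta_j^*\neq0\}\le CN\log^{5d+1}n .
\]
If $\omega=2d+2$, then $t=s_*$ and also $\cost(\beta^*)\le CR$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{approx}:}
Expand $f_0$ in the scaling functions of level $J$ and the wavelets of levels $j\ge J$. Put $W_j=2^{j-J}$ and $r=t/s'\in[1,1+d/\omega]$. Keep all the scaling functions. At each level with $W_j\le N^{(r-1)/d}$, keep the $\lfloor NW_j^{-\omega}\rfloor$ largest wavelet coefficients. Discard everything else, and call the result $g$.

Removing the $k$ largest entries of a sequence of unit $\ell_p$ norm leaves $\ell_2$ norm at most $(k+1)^{-\eta}$. So the error at a retained level is at most
\[
B2^{-js'}(NW_j^{-\omega})^{-\eta}=BN^{-s/d}W_j^{\omega\eta-s'} .
\]
This is monotone in $W_j\in[1,N^{1/\omega}]$, with endpoint values $BN^{-s/d}$ and $BN^{-(1+d/\omega)s'/d}$. It is therefore at most $BN^{-t/d}$. The higher levels have $2^j>N^{r/d}$ and together contribute at most $CN^{-t/d}$. Hence
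\[
n\|g-f_0\|_2^2\le CnN^{-2t/d}\log n\le CN\log n .
\]
By (A1) and Markov's inequality, $n\|g-f_0\|_n^2\le N\log^2n$ with high probability.

Each term of $g$ has the form $u\,\psi((\cdot-z)/\delta)$, with $\delta=2^{-j}$ and $|u|\le B\sqrt n$. By (\ref{decay}), the terms with $\dist(z,\X)>\delta\log^2n$ contribute $o(1/n)$ on $\X$, and we drop them. There remain at most $CNW_j^{-\omega}$ terms at level $j$.

We apply Lemma \ref{one} to each of them, with $h=h_*$. Its first hypothesis holds because $h_*W_j\le N^{-1/(2d)}$. For the second, $(h_*m^{-3/2})^{-d}$ is at most $N^{3r-2}$ times a power of $\log n$, while $n\ge N^{1+2rs'/d}$. We have
\[
3r-2\le1+r\le1+2rs'/d .
\]
The first inequality is strict if $\omega=2d+2$, and the second is strict if $s>d/p$. So the second hypothesis holds with high probability.

Let $\beta^*$ be the sum of the resulting vectors, multiplied by the factors $u$. The total error of the replacement is at most $CN\sqrt n\,n^{-3}\le1/n$. A term of level $j$ uses at most $CW_j^{2d}\log^{5d}n$ kernels, and its cost is at most $Cm^{d+1}\le CW_j^{2d+2}\log^{5d+5}n$. Summing over the terms and over the $O(\log n)$ levels proves the lemma. \qed

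\medskip\noindent\textbf{Proof of Theorem \ref{upper}:}
We condition on a design for which Lemma \ref{approx} holds with $\omega=2d+2$. All constants are uniform over $\Bs$.

\emph{Prior mass.} The ratios $\beta_j/\sigma$ are i.i.d.\ and independent of $\sigma$. By (A3),
\begin{equation}\label{tail}
\Pi(|\beta_j|>\sigma u)\le C(\tau_n/u)^\nu\quad(u>0),\qquad\Pi(|\beta_j|>\sigma n^{-2})\le Cn^{-2}.
\end{equation}
Restricting $\tau_n\lambda_j$ to $[1+|y|,\,2+2|y|]$ shows that the density of $\beta_j/\sigma$ at $y$ is at least $\{n(1+|y|)\}^{-C}$. Consider the event on which
\[
\sigma^2\in[\sigma_0^2,\sigma_0^2+1/n],\qquad\theta/h_*^2\in[1-e^{-C'R},1],
\]
$|\beta_j-\beta_j^*|\le n^{-2}$ when $\beta_j^*\ne0$, and $|\beta_j|\le\sigma n^{-2}$ otherwise. Since $h_*^{-d}=N\le R$ and $\cost(\beta^*)\le CR$, its prior probability is at least $e^{-CR}$.

We have $|\partial K/\partial\log\theta|\le1$ and $|\beta^*|_1\le e^{CR}$. For large $C'$, this event therefore implies $\|f-f_{\beta^*,h_*}\|_\infty\le C/n$. On it, the log likelihood ratio of the truth to $(f,\sigma)$ has mean and variance at most $CR$. By Jensen's and Chebyshev's inequalities \citep[Lemma 10]{GV}, the event
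\[
\mathcal D=\Big\{\int\frac{dP_{f,\sigma}}{dP_{f_0,\sigma_0}}(Y)\,d\Pi\ge e^{-C_1R}\Big\}
\]
has probability tending to one for some $C_1$. For any parameter set $\mathcal A$ and any event $\mathcal E$, Fubini's theorem gives
\begin{equation}\label{basic}
E_0\big[\Pi(\mathcal A\mid Y,X)1_{\mathcal D\cap\mathcal E}\,\big|\,X\big]\le e^{C_1R}\int_{\mathcal A}P_{f,\sigma}(\mathcal E)\,d\Pi .
\end{equation}

\emph{Sieve.} Put $k=\lceil C_2R/\log n\rceil$, and let $\mathcal S_n$ be the set where
\[
\#S(\beta,\sigma)\le k,\qquad\max_j|\beta_j|\le\sigma e^{C_2R},\qquad\theta\ge e^{-C_2R}.
\]
By (\ref{tail}) and (A3), $\Pi(\mathcal S_n^c)\le(C/n)^k+Cne^{-\nu C_2R}+Ce^{-C_2R}$. For large $C_2$, (\ref{basic}) shows that the posterior mass of $\mathcal S_n^c$ tends to zero.

Take a grid for $\log\theta$ in $[-C_2R,0]$ with mesh $n^{-2}e^{-C_2R}$. Let $\mathcal V$ be the family of spaces
\[
V(S,h')=\operatorname{span}\{G_{h'}(\cdot-x_j):j\in S\},
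\]
where $\#S=k$ and $h'$ comes from the grid. Then $\log\#\mathcal V\le CR$. For each parameter in $\mathcal S_n$ there is a function
\begin{equation}\label{proxy}
g\in V(S,h')\in\mathcal V\quad\text{with}\quad\|f-g\|_\infty\le2\sigma/n,\quad h'\le2h .
\end{equation}

\emph{Tests.} Let $H_V$ be the projection in $\R^n$ onto the span of $V$ and $f_0$. Its rank is at most $k+1$. Put
\[
\mathcal E=\Big\{|Y-f_0|^2\le2n\sigma_0^2,\ \max_{V\in\mathcal V}|H_V(Y-f_0)|^2\le C_3R\Big\}.
\]
For large $C_3$, chi-squared tail bounds give $P_{f_0,\sigma_0}(\mathcal E)\to1$. If $\sigma>4\sigma_0$, Anderson's inequality gives $P_{f,\sigma}(\mathcal E)\le P(\chi_n^2\le n/8)\le e^{-cn}$.

Now take a parameter in $\mathcal S_n$ with $\sigma\le4\sigma_0$ and $\|f-f_0\|_n>M\epsilon_n$. Put $u=(g-f_0)/|g-f_0|$, with $g$ from (\ref{proxy}). Under $P_{f,\sigma}$, the variable $u^T(Y-f_0)$ is normal with mean at least $M\sqrt R-1$ and variance at most $16\sigma_0^2$. On $\mathcal E$ it is at most $\sqrt{C_3R}$. Hence $P_{f,\sigma}(\mathcal E)\le e^{-(C_1+1)R}$ for large $M$. Since $R=o(n)$, (\ref{basic}) shows that
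\begin{equation}\label{good}
E_0\Pi(\mathcal F_n\mid Y,X)\to1,\qquad\mathcal F_n=\mathcal S_n\cap\{\sigma\le4\sigma_0,\ \|f-f_0\|_n\le M\epsilon_n\}.
\end{equation}
As $k\le R$, the proof is complete. \qed

\medskip
When $p<2$ we have $s_*>s'$, so Theorem \ref{upper} improves on every Gaussian prior by a power of $n$. The limitation of Gaussian priors is due to \citet{AW}, who proved it in white noise. We record a version for the present model. It covers Model 1 with $\lambda$, $\theta$ and $\sigma$ fixed at any values.

\begin{proposition}\label{gp}
Assume (A1) and (A2). Give $f$ any Gaussian prior, possibly depending on $n$ and $X$, and fix $\sigma$. Then for some $c>0$ and all large $n$,
\[
\sup_{f_0\in\Bs}E_0\Pi\big(\|f-f_0\|_n\ge cn^{-s'/(2s'+d)}\mid Y,X\big)\ge1/50 .
\]
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{gp}:}
Let $\delta=n^{-1/(2s'+d)}$. The ball $\Bs$ contains $m\asymp\delta^{-d}$ smooth bumps $g_l$ with disjoint supports in $\X$, width $\delta$ and height $c\delta^{s-d/p}$. With high probability, $|g_l|^2\ge cn\delta^{2s'}\ge cm$ for all $l$.

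Given $X$, a posterior draw of the vector $f$ has the form $v+HY+Z$, where $v$ and $H$ are fixed and $Z$ is an independent centred Gaussian vector. Put $a_l=g_l^THg_l/|g_l|^2$. If $a_l\ge1/2$ for half of the indices, the total variance of the draw is at least $m\sigma_0^2/8$ under every truth. If $a_l<1/2$, its bias has norm at least $|g_l|/2$ under one of the truths $\pm g_l$. So $E(|f-f_0|^2\mid X)\ge cm$ for at least a quarter of these $2m$ truths.

A Gaussian vector $U$ satisfies $E|U|^4\le3(E|U|^2)^2$, and hence $P(|U|^2\ge E|U|^2/2)\ge1/12$ by the Paley--Zygmund inequality. Average over the $2m$ truths and over $X$, and use $m/n\asymp\delta^{2s'}$. \qed

\section{Hierarchical Bayesian Model with Singular Regression Function}

If $s\ge(3d+2)\eta$, the rate in Theorem \ref{upper} is minimax up to logarithms. We now show that its exponent is also exact below this threshold. Here $f_0$ is a fixed function, subject to two more conditions.

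\medskip\noindent
\textbf{(B1)} $|f_0|$ is bounded away from zero on some ball in $\X$.\\
\textbf{(B2)} There is $c>0$ such that, for each large $j$, some mother wavelet $\psi$ and some $z\in[c,1-c]^d$ satisfy $|\langle f_0,\psi_{j,z}\rangle|\ge c2^{-js'}$.

\begin{remark}\label{examples}
Condition (B2) is a self-similarity condition of the kind used by \citet{GN}. Suppose that $F$ is homogeneous of degree $s-d/p$, smooth away from the origin, and not a polynomial. Let $x_0$ be interior to $\X$, and let $f_0$ be $F(\cdot-x_0)$ times a smooth cutoff equal to one on $\X$. Then (A2) holds for some $B$, and (B1) holds. Since $\widehat F$ is supported on a nontrivial cone, $\int F(u+v)\psi(u)\,du\ne0$ for some $\psi$ and $v$. Taking $z=x_0+2^{-j}v$ gives (B2). Cusps, and jumps when $d=1$, are of this form.

For $s>d/p$, the two conditions hold on an open dense subset of $B^s_{p,\infty}$. They are stable under small perturbations in norm, (B2) can be enforced by changing one coefficient per level, and (B2) implies (B1) for continuous $f_0$.
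\end{remark}

\begin{theorem}\label{lower}
Assume (A1)--(A3), (B1), (B2) and $s\le(3d+2)(1/p-1/2)$. Then there is a constant $b_0$ such that
\[
E_0\,\Pi\Big(\min\{\|f-f_0\|_n,\|f-f_0\|_\X\}\le n^{-s_*/(2s_*+d)}\log^{-b_0}n\ \Big|\ Y,X\Big)\to0 .
\]
\end{theorem}

We prove this with four lemmas. The first replaces the eigenvalue assumption of \citet{FG}. For $T\subset\{1,\dots,n\}$ write $K_T=(G_h(x_i-x_j))_{i,j\in T}$.

\begin{lemma}\label{eig}
Under (A1), with high probability, the smallest eigenvalue of $K_T$ is at least $n^{-C(\#T)^{1/d}}$, simultaneously for all nonempty $T$ and all $h\in(0,1]$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{eig}:}
We construct Lagrange polynomials of low degree and controlled size. Fix an index $i$ and a set $S=\{j_1<\dots<j_q\}$ not containing $i$. Put $m=d\lceil q^{1/d}\rceil$ and $\zeta=n^{-7m}$.

The polynomials of degree at most $m$ form a space of dimension greater than $q$. So for each $t\le q$ we can choose one of them, $P_t$, that vanishes at $x_i,x_{j_1},\dots,x_{j_{t-1}}$ and has $\sup_\X|P_t|=1$. We choose it as a measurable function of those points only. Call $t$ good if $|P_t(x_{j_t})|\ge\zeta$. By (\ref{remez}), the conditional probability that $t$ is not good, given the earlier points, is at most $Cn^{-7}$. The probability of fewer than $q/2$ good indices is therefore at most $2^q(Cn^{-7})^{q/2}$. There are at most $n^{2q}$ pairs $(i,S)$ with $\#S=q$, and $\sum_{q\ge1}(Cn^{-3/2})^q\to0$. Hence, with high probability, every pair has $r\ge q/2$ good indices. We work on this event.

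The $r\times r$ matrix $(P_t(x_{j_u}))$, with $t,u$ good, is triangular and has entries bounded by one. Let $\mu_t$ be the largest absolute value of a $t\times t$ minor, with $\mu_0=1$. Then $0<\mu_t\le n^t$ and $\mu_r\ge\zeta^r$. Thus
\[
\prod_{r/2<t\le r}\frac{\mu_t}{\mu_{t-1}}\ge\zeta^rn^{-\lfloor r/2\rfloor}\ge(\zeta^2/n)^{\lceil r/2\rceil},
\]
and some $t>r/2$ has $\mu_t/\mu_{t-1}\ge\zeta^2/n$. By Cramer's rule, a submatrix attaining $\mu_t$ has an inverse with entries at most $n\zeta^{-2}$ in absolute value. So some linear combination of the polynomials equals one at $t\ge q/4$ of the points indexed by $S$, vanishes at $x_i$, and is bounded by $n^3\zeta^{-2}$ on $\X$. Subtract it from one. The result equals one at $x_i$, vanishes on at least a quarter of $S$, has degree at most $Cq^{1/d}$, and is bounded by $n^{Cq^{1/d}}$.

Repeat this for the remaining points of $S$, and multiply the polynomials obtained. The sizes of the remaining sets decrease geometrically. The product $P$ therefore satisfies
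\[
P(x_i)=1,\quad P(x_j)=0\ \ (j\in S),\quad\deg P\le Cq^{1/d},\quad\sup_\X|P|\le n^{Cq^{1/d}} .
\]

Let $\mathbb H$ be the reproducing kernel Hilbert space of $G_h$. The functions $(x-x_i)^\alpha G_h(x-x_i)$ are orthogonal in $\mathbb H$, with squared norms $\alpha!(h^2/2)^{|\alpha|}$ \citep{SHS}. By (\ref{cauchy}) and $h\le1$, the function $g_i=P\,G_h(\cdot-x_i)$ has $\|g_i\|_{\mathbb H}\le n^{Cq^{1/d}}$. If $\#T=1$ the lemma is trivial. Otherwise take $i\in T$ and $S=T\setminus\{i\}$. For every $v\in\R^T$,
\[
v_i^2=\Big\langle g_i,\sum_{j\in T}v_jG_h(\cdot-x_j)\Big\rangle_{\mathbb H}^2\le n^{Cq^{1/d}}\,v^TK_Tv .
\]
Summing over $i\in T$ proves the lemma. \qed

\medskip
Define
\[
L=R^{1/(d+1)}\log^2n,\qquad h_0=R^{-1/d}/\log n,\qquad\mathcal G_n=\{|\beta|_1\le e^L,\ h\ge h_0\}.
\]
The prior tails alone permit coefficients as large as $e^{CR}$. The next lemma gives the much smaller bound $e^L$, because large coefficients must also cancel. It does not use the form of $\pi$.

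\begin{lemma}\label{coef}
On the event of Lemma \ref{eig}, $\ \Pi(\|f-f_0\|_n\le1,\ |\beta|_1>e^L)\le e^{-R\log n}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{coef}:}
Condition on $(\sigma,\lambda,\theta)$. Let $T$ index the $q=\lceil R^{d/(d+1)}\rceil$ largest standard deviations $\sigma\tau_n\lambda_j$. By Lemma \ref{eig}, all eigenvalues of $K_T$ are at least $e^{-L/8}$. The event $\|f-f_0\|_n\le1$ implies $|f(x_i)-f_0(x_i)|\le\sqrt n$ for all $i$.

Suppose first that all the standard deviations in $T$ are at least $e^{L/2}$. Given $\beta_{T^c}$, the event confines $K_T\beta_T$ to a cube of side $2\sqrt n$. The density of this Gaussian vector is at most $(2\pi)^{-q/2}e^{-3qL/8}$. So the probability is at most
\[
(\sqrt n\,e^{-3L/8})^q\le e^{-qL/4}\le e^{-(R\log^2n)/4}.
\]

Otherwise all the standard deviations outside $T$ are below $e^{L/2}$. Except with probability $2ne^{-n^2/2}$, we then have $|\beta_j|\le ne^{L/2}$ for all $j\notin T$. If also $\|f-f_0\|_n\le1$, every entry of $K_T\beta_T$ is at most $\sqrt n+B+n^2e^{L/2}$ in absolute value. Hence $|\beta|_1\le Cn^3e^{5L/8}\le e^L$. \qed

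\medskip
Condition (A3) does not require the prior to penalize small bandwidths. They are excluded because few narrow kernels cannot cover a ball, however large their coefficients are.

\begin{lemma}\label{band}
Under (A1)--(A3) and (B1), with high probability, every parameter in the set $\mathcal F_n$ of (\ref{good}) has $h\ge h_0$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{band}:}
Let $|f_0|\ge2t>0$ on a ball $U\subset\X$, and put $A_g=\{x\in\X:|g(x)-f_0(x)|>t\}$. Fix the indices $(S,h')$ of a space in $\mathcal V$, and condition on $(x_j)_{j\in S}$. The other $n-k\ge n/2$ design points are i.i.d., and $V(S,h')$ is a fixed space of dimension at most $k$. The sets $A_g$, $g\in V(S,h')$, therefore pick out at most $n^{Ck}$ subsets of any $2n$ points.

We use the relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem 5.1]{BBL}. It shows that, except with probability $u$, each $A_g$ has probability at most twice its empirical frequency plus $C\{k\log n+\log(1/u)\}/n$. Take $u=1/(n\,\#\mathcal V)$ and a union bound. With high probability,
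\[
\operatorname{vol}(A_g)\le C\|g-f_0\|_n^2+CR/n\qquad\text{for all }g\in\textstyle\bigcup_{V\in\mathcal V}V .
\]

Suppose that a parameter in $\mathcal F_n$ has $h<h_0$, and take $g=\sum_{j\in S}v_jG_{h'}(\cdot-x_j)$ from (\ref{proxy}). Then $\operatorname{vol}(A_g)\le CR/n$ and $h'\le2h_0$. Draw $y_1,\dots,y_{2k}$ independently and uniformly from $U$. Call a pair $l\le l'$ bad if $(y_l+y_{l'})/2\in A_g$, or if $l\ne l'$ and $|y_l-y_{l'}|<2h'\sqrt{\log n}$. The expected number of bad pairs is at most
\[
Ck^2\big(R/n+h_0^d\log^{d/2}n\big)=o(k).
\]
Here we used $k\le R$ and $R^2=o(n)$, which follows from $s_*>d/2$. Deleting one point from each bad pair in a suitable realization leaves more than $k$ points and no bad pair.

On these points consider the matrix with entries
\[
e^{-|y_l-y_{l'}|^2/(4h'^2)}\,g\Big(\frac{y_l+y_{l'}}2\Big)=\sum_{j\in S}v_j\,e^{-|y_l-x_j|^2/(2h'^2)}\,e^{-|y_{l'}-x_j|^2/(2h'^2)} .
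\]
The right side shows that its rank is at most $k$. On the left, the diagonal entries have absolute value at least $t$, and the others at most $(B+t)/n$. Since $k=o(n)$, the matrix is strictly diagonally dominant, so its rank exceeds $k$. This is a contradiction. \qed

\medskip
A set of very small prior mass has small posterior mass, a principle used for lower bounds by \citet{Cas}. Here (\ref{basic}), (\ref{good}) and Lemmas \ref{coef} and \ref{band} give, under (A1)--(A3) and (B1),
\begin{equation}\label{support}
E_0\Pi(\mathcal G_n\mid Y,X)\to1 .
\end{equation}
Let $j_n$ be the smallest integer with $\delta_n:=2^{-j_n}\le h_0/(2\sqrt L)$. Since $1/d+1/(2d+2)=\kappa/d$,
\begin{equation}\label{scale}
\delta_n\asymp R^{-\kappa/d}\log^{-2}n .
\end{equation}
The last lemma compares the two losses, with an error smaller than the lower bound that we seek.

\begin{lemma}\label{norms}
Assume (A1), (A2) and $s_*>3d^2/(4d+4)$. With high probability, uniformly over $\mathcal G_n$,
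\[
\|f-f_0\|_\X\le C\|f-f_0\|_n+o(\delta_n^{s'}).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{norms}:}
Partition $\X$ into cubes of side $\ell\in[h_0\sqrt L/2,\,h_0\sqrt L]$. Let $\mathcal P$ be the space of piecewise polynomials of degree less than $m=\lceil L\log^2n\rceil$ on this partition. By (\ref{taylor}), each $f$ from $\mathcal G_n$ is within $e^L(C/\log n)^m\le e^{-L}$ of $\mathcal P$, uniformly on $\X$.

Let $g$ be the wavelet expansion of $f_0$, truncated at a level $j$ with $2^j\asymp\delta_n^{-1}\log n$. Then $\|g-f_0\|_2\le C(\delta_n/\log n)^{s'}$. By Markov's inequality, $\|g-f_0\|_n=o(\delta_n^{s'})$ with high probability. The Fourier transform of $g$ is supported in a ball of radius $\Omega=C2^j$, so its directional derivatives of order $m$ are at most $C\Omega^{m+d/2}$. Since $\Omega\ell\le CL\log n$, Taylor's theorem puts $g$ within $C\Omega^{d/2}(C\Omega\ell/m)^m\le e^{-L}$ of $\mathcal P$ as well.

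Expansion in Legendre polynomials and (A1) give $\sup_\X|v|^2\le\Lambda\,Ev(x_1)^2$ for $v\in\mathcal P$, with $\Lambda=Cm^{2d}\ell^{-d}$. By the matrix Chernoff bound \citep[Theorem 1]{CDL}, $Ev(x_1)^2\le2\|v\|_n^2$ for all $v\in\mathcal P$, except with probability $2\dim(\mathcal P)e^{-cn/\Lambda}$. Up to logarithmic factors, $\Lambda$ is $R^{1+3d/(2d+2)}$ and $n$ is $R^{1+2s_*/d}$. By the hypothesis on $s_*$, the exceptional probability tends to zero.

Apply the last inequality to the difference of the approximants of $f$ and $g$. Since $e^{-L}=o(\delta_n^{s'})$, the triangle inequality completes the proof. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{lower}:}
Take a parameter in $\mathcal G_n$, and let $\phi=\psi_{j_n,z}$ be given by (B2). The Fourier transform of $\phi$ vanishes on $\{|\xi|\le2/\delta_n\}$, and $\widehat G_h(\xi)=(\pi h^2)^{d/2}e^{-h^2|\xi|^2/4}$. By Plancherel's theorem and the Cauchy--Schwarz inequality,
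\[
|\langle f,\phi\rangle|\le C|\beta|_1e^{-h^2/(2\delta_n^2)}\le Ce^{-L}.
\]
Also $\|f-f_0\|_2\le Ce^L$. By (\ref{decay}), the $L^2$ norm of $\phi$ outside $\X$ is at most $C\exp(-c\delta_n^{-2/3})$. Hence
\[
c\delta_n^{s'}\le|\langle f_0,\phi\rangle|\le Ce^{-L}+\|f-f_0\|_\X+C\exp(L-c\delta_n^{-2/3}).
\]
Since $2\kappa/(3d)>1/(d+1)$, (\ref{scale}) gives $L=o(\delta_n^{-2/3})$. Therefore $\|f-f_0\|_\X\ge c\delta_n^{s'}$ throughout $\mathcal G_n$.

Under the hypothesis of the theorem, $s_*=\kappa s'\ge\kappa d/2>3d^2/(4d+4)$. Lemma \ref{norms} then gives $\|f-f_0\|_n\ge c\delta_n^{s'}$ throughout $\mathcal G_n$, with high probability. By (\ref{scale}),
\[
\delta_n^{s'}\asymp n^{-s_*/(2s_*+d)}(\log n)^{-(5d+6)s_*/d-2s'} .
\]
The theorem now follows from (\ref{support}). \qed

\medskip
Theorem \ref{upper}, (\ref{support}) and Lemma \ref{norms} also control the error away from the design, because $\delta_n^{s'}\le\epsilon_n$. No truncation of $f$ is needed.

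\begin{corollary}
Assume (A1)--(A3), (B1) and $s_*>3d^2/(4d+4)$. The last condition is automatic if $d\le2$ or $s_*=\kappa s'$. Then $E_0\Pi(\|f-f_0\|_\X>C\epsilon_n\mid Y,X)\to0$ for some $C$.
\end{corollary}

A posterior cannot contract uniformly faster than the minimax rate. By Remark \ref{examples}, every ball $\Bs$ contains functions satisfying (B1) and (B2). The two theorems therefore determine the exponent throughout the range (A2).

\begin{corollary}
Under (A1)--(A3), the supremum of the numbers $\alpha$ such that
\[
\sup_{f_0\in\Bs}E_0\Pi(\|f-f_0\|_n>n^{-\alpha}\mid Y,X)\to0
\]
is $s_*/(2s_*+d)$. It equals the minimax exponent if and only if $s\ge(3d+2)(1/p-1/2)$.
\end{corollary}

Below the threshold, part of the loss comes from the prior rather than the kernels. To see this, suppose that $\sigma_0$ is known. Let $\hat f$ minimize $|Y-g|^2+8\sigma_0^2\,\#S\log n$ over $g\in V(S,h)$, nonempty $S\subset\{1,\dots,n\}$ and $h\in\{2^{-j}:0\le j\le\log_2n\}$.

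\begin{proposition}\label{subset}
Assume (A1), (A2) and $s>d/p$, and put $t=\min\{s,3s'/2\}$. Then
\[
\|\hat f-f_0\|_n=O_P\big(n^{-t/(2t+d)}\log^{(5d+2)/2}n\big).
\]
If $s<(3d+2)(1/p-1/2)$, then $t>s_*$. In that case $\hat f$ is polynomially faster than the posterior at every function covered by Theorem \ref{lower}.
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{subset}:}
We use Theorem 4.2 of \citet{Mas}. Suppose that linear models $V$ have weights $u_V$ with $\sum_Ve^{-u_V}\le1$, and that $\operatorname{pen}(V)\ge1.2\,\sigma_0^2(\sqrt{\dim V}+\sqrt{2u_V})^2$. Then the penalized least squares estimator satisfies
\[
E_0(|\hat f-f_0|^2\mid X)\le C\min_V\{\dist(f_0,V)^2+\operatorname{pen}(V)+\sigma_0^2\}.
\]
The weights $u_V=3\,\#S\log n$ qualify for large $n$. By Lemma \ref{approx} with $\omega=2d$, the right side is at most $Cn^{d/(2t+d)}\log^{5d+2}n$ with high probability. The last assertion follows from $\kappa<3/2$. \qed

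\section{Discussion}

For Gaussian kernels in fixed dimension, the results answer the question of \citet{FG} about approximate kernel expansions, and they measure the flexibility that those authors expected. With one bandwidth and no knowledge of $(s,p)$, the global-local RVM improves on all Gaussian process priors whenever $p<2$. It is fully spatially adaptive, up to logarithms, exactly when $s\ge(3d+2)(1/p-1/2)$.

Proposition \ref{subset} contrasts with sparse linear regression under eigenvalue conditions, where heavy-tailed shrinkage priors essentially match subset selection \citep{SL}. There an active coefficient costs about $\log n$ under either method. Here the useful combinations of kernels are nearly singular, and conditionally independent coefficients must also pay for the precision of the cancellation. Lemma \ref{coef} shows that this cost arises for every distribution of the local variances.

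The logarithmic factors in the two theorems do not match, and we have not tried to optimize them. The dimension is fixed, so the setting with more covariates than observations is not covered. Lemma \ref{eig} uses the general position of a random design. For $d\ge2$, designs with many collinear points may permit cheaper cancellation and a different exponent. Finally, our results concern the hierarchical posterior under (A3). We do not know whether type II maximum likelihood has the same exponent.

\end{document}
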